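\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\ha}{\hat\alpha}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Spatial Coupling Can Change the Ground State Energy and the Satisfiability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Spatial coupling preserves the ground state energy and the SAT-UNSAT threshold of random $K$-SAT and coloring. We show that for general constraint satisfaction problems it preserves neither. Take $K$-SAT with large $K$ and large clause density, and give the product of three signs in each clause a small, suitably tuned bias. For every window size $w\geq 2$ the chain then has a strictly lower ground state energy than the individual model, and the magnetization of every ground state oscillates along the chain. The cause is glassy. For Ising spin glasses with a ferromagnetic term, we give a condition on a gap of the Parisi measure under which a wall between two coexisting phases has negative tension. For every $p\geq 3$, a suitable ferromagnetic term thus separates the free energies of the coupled and individual $p$-spin models near the condensation temperature, uniformly in $w$. Finally, coupling can multiply the SAT-UNSAT threshold by at most $w$. We construct problems on large alphabets that come arbitrarily close to this factor, and Boolean problems whose threshold strictly increases.
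\end{abstract}

\section{Introduction}

Spatial coupling replaces one random system by a long chain of systems that share variables across a window of size $w$. The construction comes from coding theory, where it lets iterative decoders work up to the optimal threshold \cite{KRU}. Hassani, Macris and Urbanke \cite{HMU} brought it to random constraint satisfaction problems (CSP). The resulting picture has two halves: algorithmic and dynamical thresholds move up, while static quantities stay where they are. The second half makes coupling a proof technique, since a bound obtained on the chain then applies to the individual model \cite{GMU}, \cite{AHMU}.

For $K$-SAT and coloring the second half is Theorem 2 of \cite{HMU}. Its proof is an interpolation in the style of \cite{BGT} and needs a convexity property. The authors doubted that the statement extends to all CSP, because a chain might lower its energy by forming a periodic pattern, as a crystal does. They gave no example, and we know of none.

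There is a reason why such patterns are not easily seen. With this coupling, concavity of the entropy rules them out in every model without disorder, and in the annealed approximation of every CSP. This is the situation of the Lebowitz-Penrose theorem \cite{LP}. The classical periodic phases of Gates and Penrose \cite{GP} need kernels of another type. For Gaussian spin glasses without a ferromagnetic term, the Kac limit is also known to reproduce mean field theory \cite{FT}.

In this paper we show that periodic patterns can win, identify a mechanism, and find the largest possible effect on the threshold.

Our first example is $K$-SAT with a weak correlation between three signs of each clause. Every sign is still unbiased, and any two are independent. For large $K$, deep in the UNSAT phase, and for a correlation in a suitable interval, the chain has a lower ground state energy than the individual model. All its ground states are modulated on the scale of the window (Theorem \ref{thm:sat}). The correlation needed tends to zero as the density grows, and the gain does not vanish as $w\to+\infty$.

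The mechanism is as follows. A glassy phase of entropy $s$ uses this entropy to find exceptionally good configurations. In the random energy model \cite{Derrida} it gains an energy $\sqrt{2s}$. The square root is concave, so two phases of different entropies would profit from pooling them. In a chain they can, because the constraints that straddle a wall may draw on the entropy of either side. This gain is of first order in the difference between the two phases, whereas the usual cost of a wall is of second order.

Theorem \ref{thm:wall} makes this argument general for Ising spin glasses with a ferromagnetic term. The first order gain comes from a gap in the Parisi measure, when the two phases put different masses below the gap. We verify the hypotheses, for a suitable ferromagnetic term, in every $p$-spin model with $p\geq 3$ at its condensation temperature (Theorem \ref{thm:pspin}).

We then turn to the SAT-UNSAT threshold. The largest factor by which coupling can multiply it, as a supremum over all CSP, is exactly $w$, and a strict increase already occurs with Boolean variables (Theorem \ref{thm:thr}). These examples, unlike the previous ones, are built for the purpose. In one of them a linear time algorithm satisfies almost all constraints of the chain at nearly $w$ times the individual threshold. So the transfer of algorithmic lower bounds proposed in \cite{HMU} cannot be extended to all CSP.

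Several ingredients come from earlier work. Entropy conditions on all subsystems, as in Lemma \ref{lem:share}, govern the nonhierarchical random energy model of Bolthausen and Kistler \cite{BK}, and a chain of random energy models is studied in \cite{FPR}. Combining a rough second moment bound with concentration is due to Frieze \cite{Frieze}. The cost of an overlap interface in Kac glasses was computed by replica methods in \cite{FM}, and our bound on it is a discrete form of the Modica-Mortola estimate \cite{Modica}. The new point is that this cost enters the free energy with the opposite sign, and can outweigh the ordinary surface tension.

Section \ref{sec:setting} defines the ensembles and states the results. They are proved in sections \ref{sec:sat}, \ref{sec:glass} and \ref{sec:thr}. Appendix \ref{app} collects the known facts about the Parisi formula that we use.

\section{General Setting}\label{sec:setting}

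\subsection{Individual and coupled ensembles}

We use the ensembles of \cite{HMU}. A CSP is given by a finite alphabet $\mathcal X$, an arity $K$, and a probability law on functions $\psi:\mathcal X^K\to\{0,1\}$. The chain has $N$ variables at each position $u=1,\dots,L+w-1$. For $z=1,\dots,L$, {\it window} $z$ consists of the positions $z,\dots,z+w-1$ and carries $M=\lfloor\alpha N\rfloor$ independent constraints. Each constraint draws its function $\psi$, and fills its $K$ slots with independent uniform choices among the $wN$ variables of the window. It is violated when $\psi=0$.

Let $\Ham_z$ be the number of violated constraints of window $z$, and set
\[
e_{N,L,w}(\alpha)=\frac1{NL}\,\E\Bigl[\min\sum_{z=1}^L\Ham_z\Bigr].
\]
The individual ensemble is the case $L=w=1$. To avoid assuming that limits exist we define
\[
e(\alpha)=\liminf_{N\to+\infty}e_{N,1,1}(\alpha),\qquad
e_w(\alpha)=\limsup_{L\to+\infty}\limsup_{N\to+\infty}e_{N,L,w}(\alpha).
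\]
Both are non-decreasing in $\alpha$. As in \cite{HMU}, the static thresholds are defined through the energy density:
\[
\alpha_s=\sup\{\alpha\mid e(\alpha)=0\},\qquad \alpha_{s,w}=\sup\{\alpha\mid e_w(\alpha)=0\}.
\]

For a sequence $(a_u)$ we write $\bar a_z=\frac1w\sum_{k=0}^{w-1}a_{z+k}$. For a set $Z$ of windows, $Z^+$ is the set of positions that they cover. Boolean assignments are written as spins $\sigma_i=\pm1$, and $m_u$ is the mean spin at position $u$. We set $s(m)=h_2(\frac{1+m}2)$, where $h_2$ is the binary entropy in nats. The symbols $o(\cdot)$ and ``w.h.p.'' refer to $N\to+\infty$ with everything else fixed.

\vskip 0.25cm
\noindent{\bf Remark about the annealed approximation.}
Let $\nu_u$ be the empirical law of the variables at position $u$. Up to boundary terms, the exponential rate of an expected partition function is the maximum of $\sum_u S(\nu_u)+\sum_z\phi(\bar\nu_z)$, where $S$ is the entropy and $\phi$ depends on the model. By concavity this is at most $\sum_z(S+\phi)(\bar\nu_z)$, so a constant profile is optimal. None of the effects below is visible at this level.

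\subsection{$K$-SAT with biased signs}

A clause on the variables $i_1,\dots,i_K$ has signs $d\in\{-1,1\}^K$, and is satisfied if $\sigma_{i_j}=d_j$ for some $j$. We draw the signs from
\begin{equation}\label{signs}
\Prob(d)=2^{-K}(1+\theta\, d_1d_2d_3),\qquad 0\leq\theta\leq1 .
\end{equation}
Standard $K$-SAT is the case $\theta=0$, where $e_w=e$ by \cite{HMU}. We use the rescaled parameters
\[
\ha=2^{-K}\alpha,\qquad J=\theta\sqrt{\ha}.
\]

\begin{Theorem}[Modulated ground states]\label{thm:sat}
There are absolute constants $J_*\in(0.72,0.73)$, $c>0$, $K_0$, $\ha_0$ and $\ell$ such that the following holds for the model \eqref{signs} whenever $K\geq K_0$, $\ha\geq\ha_0$, $|J-J_*|\leq c$ and $w\geq2$.
\begin{enumerate}
\item[(i)] $e_w(\alpha)\leq e(\alpha)-c\sqrt{\ha}$.
\item[(ii)] For each $L$, w.h.p.\ every ground state of the chain satisfies
\[
\max_{z\in I}\bar m_z-\min_{z\in I}\bar m_z\geq c
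\]
on every interval $I$ of $\ell w$ consecutive windows.
\end{enumerate}
\end{Theorem}

\subsection{Spin glasses with a ferromagnetic term}

Let $\xi(q)=\sum_{p\geq2}c_p^2q^p$ be a non-zero polynomial, which includes the temperature. Let $g$ be convex and continuous on $[-1,1]$. Here we use the periodic chain, with $N$ spins at each position of $\mathbb Z/L\mathbb Z$. Let $R_u$ be the overlap of $\sigma$ and $\sigma'$ at position $u$, and let $H$ be the centered Gaussian process with
\[
\E[H(\sigma)H(\sigma')]=N\sum_z\xi(\bar R_z).
\]
Thus each window carries an independent mixed $p$-spin Hamiltonian. The pressure of the chain is
\[
\Phi_w=\liminf_{L\to+\infty}\liminf_{N\to+\infty}\frac1{NL}\,
\E\ln\sum_\sigma\exp\Bigl\{H(\sigma)+N\sum_zg(\bar m_z)\Bigr\}.
\]
We write $\Phi$ for the limiting pressure of the individual model, $L=w=1$, and $F(h)$ for its value when $g(m)=hm$. The function $F$ is convex and $1$-Lipschitz; $F'$ denotes its right derivative.

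Approximating $g$ by a maximum of finitely many affine functions, and using Gaussian concentration, gives the Curie-Weiss formula (compare \cite{ChenCW})
\[
\Phi=\sup_h\{F(h)-g^*(h)\},\qquad g^*(h)=\max_{|m|\leq1}\{hm-g(m)\}.
\]
We call a maximizer $h$ a {\it phase}. Equivalently,
\begin{equation}\label{phase}
g(m)\geq\Phi+hm-F(h)\qquad\text{for all } m\in[-1,1].
\end{equation}
Two phases coexist at a first order transition.

Let $T=\xi'(1)$ and let $q:[0,T]\to[0,1]$ be the inverse of $\xi'$. We parametrize overlaps by $t=\xi'(q)$. The Parisi formula reads $F(h)=\min_\mu\mathcal P_h(\mu)$, where $\mu$ ranges over probability measures on $[0,T]$ and $\mathcal P_h$ is recalled in appendix \ref{app}. Let $\mu_h$ be the unique minimizer.

\begin{Definition}[Gap]
Let $0<a<b\leq T$. The interval $[a,b]$ is a gap of strength $\kappa>0$ at the field $h$ if $\mathcal P_h(\mu)\geq F(h)+\kappa\,\mu([a,b])$ for all $\mu$. We then write $\zeta(h)=\mu_h([0,a))$.
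\end{Definition}

In a one-step solution, $\zeta(h)$ is the usual Parisi parameter.

\begin{Theorem}[Walls of negative tension]\label{thm:wall}
Let $h<h'$ be two phases, and let $[a,b]$ be a gap of strength $\kappa$ at every field in $[h,h']$. Set $\tau=\min\{\kappa,\frac{(b-a)^2}{16\,\xi''(1)}\}$. If
\begin{equation}\label{criterion}
\tau\,|\zeta(h')-\zeta(h)|>(h'-h)\bigl(F'(h')-F'(h)\bigr),
\end{equation}
then $\inf_{w\geq2}\Phi_w>\Phi$.
\end{Theorem}

The left side of \eqref{criterion} is a single increment and the right side is a product of two. The condition therefore favors weak first order transitions.

For $\xi=\beta^2\xi_0$, the inverse condensation temperature $\beta_c\in(0,+\infty)$ is the supremum of those $\beta$ for which $\mu_0=\delta_0$.

\begin{Theorem}[Discontinuous glasses]\label{thm:pspin}
Suppose that $\xi_0''(0)=0$, as in the pure $p$-spin model with any $p\geq3$. There are a convex polynomial $g$ and $\varepsilon>0$ such that $\Phi_w\geq\Phi+\varepsilon$ for all $w\geq2$ and all $\beta$ with $|\beta-\beta_c|\leq\varepsilon$.
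\end{Theorem}

\subsection{Static phase transition threshold}

\begin{Theorem}[Largest increase of the threshold]\label{thm:thr}
Fix $w\geq2$.
\begin{enumerate}
\item[(i)] Every CSP satisfies $\alpha_{s,w}\leq w\,\alpha_s$.
\item[(ii)] For every $\varepsilon\in(0,1)$ there is a CSP on $(w+1)2^{w+1}$ letters with $\frac12\leq\alpha_s\leq\frac12+\varepsilon$ and $\alpha_{s,w}\geq\frac w2-\varepsilon$. At density $\frac w2-\varepsilon$, a linear time algorithm that knows the positions violates only $o(N)$ constraints of the chain on average.
\item[(iii)] There is a Boolean CSP with $\alpha_s\leq1.01$ and $\alpha_{s,w}\geq1.08$.
\end{enumerate}
\end{Theorem}

The problems in (ii) and (iii) depend on $w$ and have large arity.

\section{Coupled $K$-SAT with Biased Signs}\label{sec:sat}

In this section $0\leq J\leq1\leq\ha$, and $C$ denotes absolute constants. A clause is violated exactly when $d_j=-\sigma_{i_j}$ for all $j$. Hence, for a fixed assignment, the $\Ham_z$ are independent binomial variables with parameters $M$ and
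\[
\pi_z=2^{-K}(1-\theta\bar m_z^3),\qquad M\pi_z=N\bigl(\ha-\sqrt{\ha}\,J\bar m_z^3\bigr)+O(1).
\]
We write $\Ham_I=\sum_{z\in I}\Ham_z$, $y(m)=\sqrt{2s(m)}$ and $y_0=y(0)$.

\subsection{First moment bounds}

\begin{Lemma}\label{lem:first}
W.h.p., for all assignments and all intervals $I$ of windows,
\begin{equation}\label{first}
\frac{\Ham_I}N\geq|I|\ha-\sqrt{\ha}\,\Bigl\{J\sum_{z\in I}\bar m_z^3+
\Bigl(2(1+\theta)|I|\sum_{u\in I^+}s(m_u)\Bigr)^{1/2}\Bigr\}-o(1),
\end{equation}
and
\begin{equation}\label{short}
\Bigl|\frac{\Ham_I}N-|I|\ha\Bigr|\leq Cw\sqrt{\ha}\qquad\text{if }|I|\leq w.
\end{equation}
\end{Lemma}

\begin{proof}
There are polynomially many profiles $(m_u)_{u\in I^+}$, and each is shared by at most $\exp\{N\sum_{u\in I^+}s(m_u)\}$ assignments on $I^+$. Also $\E\Ham_I\leq(1+\theta)|I|\ha N$. The bound $\Prob(\Ham_I\leq\E\Ham_I-x)\leq\exp\{-x^2/(2\E\Ham_I)\}$ and a union bound give \eqref{first}. For \eqref{short}, use Bernstein's inequality on both tails and a union bound over at most $2^{2wN}$ assignments.
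\end{proof}

We now locate the first order transition. Let
\[
\varphi(m)=\frac{y_0-y(m)}{m^3},\qquad J_*=\min_{0<m\leq1}\varphi(m)=\varphi(m_*).
\]
Then
\begin{equation}\label{coexist}
J_*m^3+y(m)\leq y_0\quad\text{on }[-1,1],\qquad\text{with equality at } m=0 \text{ and } m=m_*.
\end{equation}
Since
\begin{equation}\label{series}
\ln2-s(m)=\sum_{k\geq1}\frac{m^{2k}}{2k(2k-1)},
\end{equation}
and since $1-\sqrt{1-x}$ has non-negative Taylor coefficients, $y_0-y(m)$ is a series in $m^2$ with non-negative coefficients. So $\varphi$ is convex on $(0,1]$. Direct evaluation gives
\begin{center}
\begin{tabular}{c c c c c}
\hline\hline
$m$ & $0.78$ & $0.80$ & $0.82$ & $0.84$\\
\hline
$\varphi(m)$ & $0.72684$ & $0.72477$ & $0.72464$ & $0.72671$\\
\hline
\end{tabular}
\end{center}
By convexity $m_*\in[0.8,0.84]$. On this interval $\varphi$ lies above the line through the first two points of the table. Hence
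\begin{equation}\label{numbers}
m_*\geq0.8,\qquad 0.72<J_*<0.73 .
\end{equation}
With $L=w=1$, \eqref{first} and \eqref{coexist} give the bound that we need on the individual model,
\begin{equation}\label{individual}
e(\alpha)\geq\ha-\sqrt{\ha}\,\bigl(y_0+|J-J_*|+\theta\bigr).
\end{equation}

\subsection{Sharing entropy between windows}

Lowering $\Ham_z/N$ by $\epsilon_z\sqrt{\ha}$ costs an entropy close to $\epsilon_z^2/2$. The next lemma says that any position of the window may pay.

\begin{Lemma}\label{lem:share}
Let $\gamma\in(0,1)$, and let $K$ and $\ha$ exceed a constant that depends only on $\gamma$. Let $L\geq w$. Suppose that $m_u\in[0,1]$ and $\epsilon_z\in[0,2]$ satisfy
\begin{equation}\label{hall}
\sum_{z\in Z}\frac{\epsilon_z^2}2\leq\sum_{u\in Z^+}s(m_u)\qquad\text{for every set $Z$ of windows.}
\end{equation}
Then
\[
\limsup_{N\to+\infty}e_{N,L,w}(\alpha)\leq\ha-\sqrt{\ha}\,\Bigl\{\frac1L\sum_z(J\bar m_z^3+\epsilon_z)-\gamma\Bigr\}.
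\]
\end{Lemma}

\begin{proof}
Fix $\delta\in(0,\frac14)$ with $\delta':=3\delta+2h_2(2\delta)<\gamma^2/9$. Let $\Omega$ be the set of assignments with profile $(m_u)$, rounded up to feasible values. On $\Omega$ the numbers $\pi_z$ are fixed and at most $2^{-K}$. For $\sigma\in\Omega$ let $A_z(\sigma)$ be the event
\[
\Ham_z(\sigma)\leq M\pi_z-\epsilon_z\sqrt{\ha}\,N .
\]
The binary relative entropy satisfies $D(x\Vert\pi)\leq\frac{(\pi-x)^2}{2x(1-\pi)}$ for $0<x\leq\pi$. So for large $K$ and $\ha$, Cram\'er's theorem gives
\begin{equation}\label{single}
-\frac1N\ln\Prob(A_z(\sigma))\leq\frac{\epsilon_z^2}{2(1-3/\sqrt{\ha})(1-2^{-K})}+o(1)\leq\frac{\epsilon_z^2}2+\delta .
\end{equation}

For $\sigma,\sigma'\in\Omega$, let $Z$ be the set of windows in which they differ on fewer than $\delta wN$ variables. Consider the ratios
\[
Q_z=\frac{\Prob(A_z(\sigma)\cap A_z(\sigma'))}{\Prob(A_z(\sigma))^2}.
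\]
For $z\in Z$, \eqref{single} gives $Q_z\leq\exp\{N(\epsilon_z^2/2+\delta)\}$.

For $z\notin Z$, a clause is violated by both assignments with probability $\pi'\leq2^{1-K}(1-\delta)^K$. For $\lambda\geq0$,
\[
\E\,e^{-\lambda(\Ham_z(\sigma)+\Ham_z(\sigma'))}
=\bigl(1-2(1-e^{-\lambda})\pi_z+(1-e^{-\lambda})^2\pi'\bigr)^M
\leq e^{-2\lambda M\pi_z+\lambda^2M(\pi_z+\pi')}.
\]
Markov's inequality with $\lambda=\epsilon_z/\sqrt{\ha}$ bounds the numerator of $Q_z$ by
\[
\exp\{-N\epsilon_z^2+8N(1-\delta)^K\}.
\]
Hence $Q_z\leq e^{3\delta N}$ for large $K$.

The set $Z^+$ can be covered by windows from $Z$ in such a way that no position is covered more than twice. So $\sigma$ and $\sigma'$ differ on at most $2\delta|Z^+|N$ variables of $Z^+$. Given $\sigma$, the fraction of $\sigma'\in\Omega$ that produce a given $Z$ is thus at most
\[
\exp\Bigl\{N|Z^+|h_2(2\delta)-N\sum_{u\in Z^+}s(m_u)+o(N)\Bigr\}.
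\]
We multiply by $\prod_zQ_z$, use \eqref{hall} and $|Z^+|\leq2L$, and sum over the $2^L$ sets $Z$. The second moment method then shows that, with probability at least $e^{-\delta'NL-o(N)}$,
\[
Y:=\max_{\sigma\in\Omega}\sum_z\bigl(M\pi_z-\Ham_z(\sigma)\bigr)\geq\sqrt{\ha}\,N\sum_z\epsilon_z .
\]

Now $Y$ is a maximum of sums of centered, $[-1,1]$-valued functions of the independent clauses. If each sum has variance at most $V$, Talagrand's inequality in the form of \cite[Theorem 1.1]{KR} states that
\[
\Prob(Y\geq\E Y+x)\leq\exp\Bigl\{-\frac{x^2}{2(V+2\E Y)+3x}\Bigr\}.
\]
Here $V$ and $\E Y$ are at most $\ha NL$. For $x=\gamma\sqrt{\ha}NL$ the right side is at most $e^{-\gamma^2NL/9}$. Since $\delta'<\gamma^2/9$, we must have $\E Y\geq\sqrt{\ha}N(\sum_z\epsilon_z-\gamma L)$ for large $N$. This proves the lemma.
\end{proof}

\subsection{A periodic profile}

Cut the chain into {\it blocks} of $w-1$ positions. Give the blocks, periodically, the magnetizations
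\begin{equation}\label{pattern}
\underbrace{m_*,\dots,m_*}_{n},\ 0.6,\ 0.3,\ \underbrace{0,\dots,0}_{n},\ 0.3,\ 0.6 ,
\end{equation}
where $n\geq2$. Each window starts in one block and ends in the next. We call the $w-1$ windows that join two consecutive blocks a {\it bond}. If the blocks have magnetizations $m$ and $m'$, these windows have $\bar m_z=m+\frac iw(m'-m)$, $i=1,\dots,w-1$. By convexity, the average of $\bar m_z^3$ over the bond is at least $(\frac{m+m'}2)^3$.

Each position $u$ divides its entropy $s(m_u)$ between the window that ends at $u$ (``left'') and the window that starts at $u$ (``right''). We define $\epsilon_z^2/2$ as the total received by window $z$. Then \eqref{hall} holds and $\epsilon_z\leq2$, whatever the division. We choose it as follows.
\begin{itemize}
\item In the $i$-th block of magnetization $m_*$, a fraction $\frac{i-1}{n-1}$ goes left and the rest goes right. The $n-1$ bonds inside this stripe get $\epsilon_z=y(m_*)\sqrt{n/(n-1)}$.
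\item In the $i$-th block of magnetization $0$, a fraction $\frac i{n+1}$ goes right and the rest goes left. The $n+1$ bonds that touch this stripe get $\epsilon_z=y_0\sqrt{n/(n+1)}$.
\item Each of the four other blocks gives everything to the bond that faces the nearest $m_*$ stripe.
\end{itemize}

Sum the bond averages of $J_*\bar m_z^3+\epsilon_z-y_0$ over the $2n+4$ bonds of a period. The result is at least
\begin{align*}
\Delta_n={}&y(m_*)\sqrt{n(n-1)}+y_0\sqrt{n(n+1)}+2y(0.6)+2y(0.3)-(2n+4)y_0\\
&+(n-1)J_*m_*^3+2J_*\Bigl\{\Bigl(\frac{m_*+0.6}2\Bigr)^3+0.45^3+0.15^3\Bigr\}.
\end{align*}
Since $J_*m_*^3=y_0-y(m_*)$, the terms of order $n$ cancel. What remains is the gain from the two walls,
\[
\lim_{n\to+\infty}\frac{\Delta_n}2
=J_*\Bigl\{\Bigl(\frac{m_*+0.6}2\Bigr)^3-\frac{m_*^3}4+0.45^3+0.15^3\Bigr\}-\bigl(2y_0-y(0.6)-y(0.3)\bigr).
\]
The expression in braces increases with $m_*\in[0,1]$ and equals $0.3095$ at $m_*=0.8$. Also $y_0-y(0.6)<0.1771$ and $y_0-y(0.3)<0.0395$. By \eqref{numbers} the limit exceeds $0.72\times0.3095-0.2166>0.006$.

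We fix $n$ with $\Delta_n\geq0.01$ and define $c$ by $8c=0.01/(2n+4)$. For every $w\geq2$, the average of $J_*\bar m_z^3+\epsilon_z$ over a period is then at least $y_0+8c$.

\subsection{Proof of theorem \ref{thm:sat}}

Let $|J-J_*|\leq c$. Take $K_0$ and $\ha_0$ so large that $\theta\leq c$ and Lemma \ref{lem:share} applies with $\gamma=c$. The period of \eqref{pattern} is at most $Cw$, so for all $L\geq w$,
\begin{equation}\label{chain}
\limsup_{N\to+\infty}e_{N,L,w}(\alpha)\leq\ha-\sqrt{\ha}\,\Bigl(y_0+6c-\frac{Cw}L\Bigr).
\end{equation}
Together with \eqref{individual} this proves (i).

For (ii), let $\sigma$ be a ground state and $|I|=\ell w$. Replace $\sigma$ on $I^+$ by a minimizer of $\Ham_I$. Outside $I$ this affects at most $w-1$ windows on each side. By \eqref{short} and the optimality of $\sigma$,
\[
\Ham_I(\sigma)\leq\min\Ham_I+Cw\sqrt{\ha}\,N .
\]
The windows of $I$ form a chain of length $\ell w$, whose ground state energy concentrates by the bounded differences inequality. So \eqref{chain} gives, w.h.p.,
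\[
\frac{\Ham_I(\sigma)}{N|I|}\leq\ha-\sqrt{\ha}\,\Bigl(y_0+6c-\frac C\ell\Bigr)+o(1).
\]

Let $m$ be the average of $\bar m_z$ over $I$, and $\omega$ its oscillation on $I$. Concavity of $s$ gives $\sum_{u\in I^+}s(m_u)\leq|I|s(m)+w\ln2$. Also $\bar m_z^3\leq m^3+3\omega$ on $I$. By \eqref{first} and \eqref{coexist},
\[
\frac{\Ham_I(\sigma)}{N|I|}\geq\ha-\sqrt{\ha}\,\Bigl(y_0+2c+3\omega+\frac2{\sqrt\ell}\Bigr)-o(1).
\]
Hence $3\omega\geq4c-C/\sqrt\ell-o(1)$, and $\omega\geq c$ if $\ell$ is a large enough constant. \qed

\section{Walls in Coupled Spin Glasses}\label{sec:glass}

\subsection{Proof of theorem \ref{thm:wall}}

Let $D=\lfloor w/2\rfloor$, so that $w/3\leq D\leq w/2$. Let $n\geq3$ be an integer, to be chosen independently of $w$. Divide the windows into an even number of stripes, each of length at least $2nD$, with at least $\frac L{2nD}-2$ walls between them. Set $\lambda_z=h$ and $\lambda_z=h'$ on alternate stripes, and put
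\[
h_u=\frac1w\sum_{k=0}^{w-1}\lambda_{u-k}\in[h,h'].
\]
By \eqref{phase},
\begin{equation}\label{linearize}
\sum_zg(\bar m_z)\geq L\Phi+\sum_uh_um_u-\sum_zF(\lambda_z).
\end{equation}
It remains to bound from below the pressure of the chain in the fields $h_u$.

\vskip 0.15cm
\noindent{\it Local excess.} This pressure is given by \eqref{multi} as an infimum over non-decreasing paths $\rho_z(v)$, $v\in[0,1]$. There $r_u=\frac1w\sum_{k=0}^{w-1}\rho_{u-k}$, and $\nu_u$ is the law of $r_u(v)$ for uniform $v$. Set
\[
V_u(v)=\frac1w\sum_{k=0}^{w-1}\bigl(\rho_{u-k}(v)-r_u(v)\bigr)^2,
\]
\[
E_u=\mathcal P_{h_u}(\nu_u)-F(h_u)+\frac1{4\xi''(1)}\int_0^1V_u(v)\,dv\ \geq0 .
\]
The function $\Theta$ in \eqref{multi} has $\Theta''=q'\geq1/\xi''(1)$. Therefore
\[
\frac1w\sum_{k=0}^{w-1}\Theta(\rho_{u-k})-\Theta(r_u)\geq\frac{V_u}{2\xi''(1)}.
\]
With \eqref{linearize}, the partition function $\mathcal Z$ of the chain satisfies
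\begin{equation}\label{decomposition}
\liminf_{N\to+\infty}\frac1N\E\ln\mathcal Z\geq L\Phi-\Bigl\{\sum_zF(\lambda_z)-\sum_uF(h_u)\Bigr\}+\inf_\rho\sum_uE_u .
\end{equation}
Note the sign of the last term. Since the Parisi formula is an infimum, an interface forced on the overlaps {\it raises} the pressure.

\vskip 0.15cm
\noindent{\it Cost of a wall.} At $(1-x)h+xh'$, the convex function $F$ lies below its chord by at most $x(1-x)(h'-h)(F'(h')-F'(h))$. Across a wall, $x$ takes the values $i/w$ for $i=1,\dots,w-1$. So each wall contributes to the braces in \eqref{decomposition} at most
\begin{equation}\label{cost}
\frac w6\,(h'-h)\bigl(F'(h')-F'(h)\bigr).
\end{equation}

\vskip 0.15cm
\noindent{\it Gain from a wall.} Let $\zeta_u=\nu_u([0,a))$. We claim that
\begin{equation}\label{tv}
E_u+E_{u+D}\geq\tau\,|\zeta_u-\zeta_{u+D}| .
\end{equation}
The averages $r_u$ and $r_{u+D}$ have at least $w/2$ terms in common. For each common term $\rho$ we have $(r_u-r_{u+D})^2\leq2(\rho-r_u)^2+2(\rho-r_{u+D})^2$. Summing gives
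\[
(r_u-r_{u+D})^2\leq4(V_u+V_{u+D}).
\]
Now take $v$ strictly between $\zeta_u$ and $\zeta_{u+D}$. The paths are non-decreasing, so one of $r_u(v)$, $r_{u+D}(v)$ is less than $a$ and the other is at least $a$. If the larger one lies in $[a,b]$, it contributes to $E_u+E_{u+D}$ at rate $\kappa$, by the definition of a gap. Otherwise $V_u(v)+V_{u+D}(v)\geq(b-a)^2/4$. Integrating over $v$ proves \eqref{tv}.

Fix $\eta>0$ such that
\[
\Delta:=\tau\bigl(|\zeta(h')-\zeta(h)|-2\eta\bigr)-(h'-h)\bigl(F'(h')-F'(h)\bigr)>0 .
\]
The functional $\mathcal P_h$ is weakly continuous on a compact set, and its unique minimizer has no atom at $a$. The same holds at $h'$. Hence there is $c_\eta>0$, independent of $w$, such that
\begin{equation}\label{rigid}
h_u\in\{h,h'\}\ \text{ and }\ |\zeta_u-\zeta(h_u)|>\eta\quad\Longrightarrow\quad E_u\geq c_\eta .
\end{equation}
Choose $n$ with $(n-2)c_\eta\geq\tau$.

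Take the $2nD$ positions centered at a wall. These sets are disjoint for different walls. Split the set into $D$ arithmetic progressions of step $D$. Since $w-1\leq2D$, each progression has at least $n-2$ positions with field $h$, and at least $n-2$ with field $h'$.

Suppose that, for one of the two fields, \eqref{rigid} applies to all these positions. Then the sum of $E_u$ along the progression is at least $\tau$. Otherwise $\zeta_u$ comes within $\eta$ of both $\zeta(h)$ and $\zeta(h')$, and we can sum \eqref{tv}. In both cases the sum of $E_u$ along the progression is at least $\frac\tau2(|\zeta(h')-\zeta(h)|-2\eta)$.

There are $D\geq w/3$ progressions. After subtracting \eqref{cost}, each wall adds at least $w\Delta/6$ to the right side of \eqref{decomposition}. As $L\to+\infty$ there are at least $1/(nw)$ walls per position. Thus $\Phi_w\geq\Phi+\Delta/(6n)$ for every $w\geq2$. \qed

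\subsection{Proof of theorem \ref{thm:pspin}}

We work at $\beta=\beta_c$ and use the functions $\Gamma$ and $G$ of appendix \ref{app}. We write $\Gamma_h$ and $G_h$ for those attached to $\mu_h$.

\vskip 0.15cm
\noindent{\it A gap at small fields.} Since $\xi_0''(0)=0$, there is $t_0\in(0,T)$ such that $q'\geq2$ on $(0,t_0]$, for all $\beta$ near $\beta_c$. By \eqref{gammabound}, for every trial measure,
\begin{equation}\label{nearzero}
G'(t)\geq\tfrac12(t-h^2)\qquad\text{and}\qquad G''(t)\geq\tfrac12\qquad\text{on }(0,t_0].
\end{equation}
Let $[a,b]=[t_0/2,t_0]$. If $h^2\leq t_0/4$, then $G_h\geq G_h(t_0/4)+t_0^2/64$ on $[a,b]$. By \eqref{subgradient}, this interval is a gap of strength $t_0^2/64$ at all these fields.

\vskip 0.15cm
\noindent{\it Zero field.} By continuity $\mu_0=\delta_0$ at $\beta_c$, so $\zeta(0)=1$. For $\beta>\beta_c$ the measure $\delta_0$ is not optimal, so its function $G$ takes a negative value. By \eqref{nearzero} this happens beyond $t_0$. Letting $\beta\downarrow\beta_c$, we find $t_1\in[t_0,T]$ with $G_0(t_1)\leq0$.

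\vskip 0.15cm
\noindent{\it A small field moves mass across the gap.} We show that $\zeta(h)<1$ for all small $h>0$. Suppose that $\zeta(h)=1$. The measure $\mu_h$ is carried by the minimizers of $G_h$, which is strictly convex on $[0,t_0]$. So $\mu_h=\delta_{t_h}$ with $t_h<a$. Either $t_h=0$ or $G_h'(t_h)=0$. In both cases
\[
q(t_h)\leq h^2+t_h\leq h^2+\tfrac12q(t_h),\qquad\text{so}\qquad t_h\leq\xi'(2h^2)=O(h^4).
\]

The diffusion of appendix \ref{app} now satisfies $X_{t_h}=h+B_{t_h}$, and afterwards $dX=\tanh X\,dt+dB$. The transition density of the latter equation from $x$ to $x'$ in time $t$ is the Gaussian one multiplied by $e^{-t/2}\cosh x'/\cosh x$. Started at $x$, it therefore satisfies
\[
1-\E_x\tanh^2X_t=\frac{e^{-t/2}\,\E\sech(x+B_t)}{\cosh x}
\leq\frac{e^{-t/2}\,\E\sech B_t}{\cosh x}=\frac{1-\Gamma_0(t)}{\cosh x}.
\]
The inequality holds because $\sech$ and the Gaussian density are even and unimodal.

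Now $1-\Gamma_0$ is bounded away from zero on $[0,T]$, and $X_{t_h}\geq h$ with probability at least $\frac12$. So $\Gamma_h(t_h+t)\geq\Gamma_0(t)+c_1h^2$ for some $c_1>0$ independent of $h$. Integrating,
\[
2\bigl(G_h(t_1)-G_h(t_h)\bigr)\leq2G_0(t_1)+t_h-c_1h^2(t_1-t_h).
\]
The right side is negative for small $h$. This contradicts the minimality of $G_h$ at $t_h$.

\vskip 0.15cm
\noindent{\it Choice of $g$.} Fix a small $h_1>0$ with $\zeta(h_1)<1$, and cut $[0,h_1]$ into $k$ equal intervals. Summed over these intervals, the left side of \eqref{criterion} is at least $\tau(1-\zeta(h_1))$, and the right side is at most $2h_1/k$. So for large $k$ some interval $[h,h']$ satisfies \eqref{criterion}. Take
\[
g(m)=\max\{hm-F(h),\ h'm-F(h')\}.
\]
Each of the two affine functions gives pressure zero, so $\Phi=0$ by concentration. Then $h$ and $h'$ satisfy \eqref{phase}, and Theorem \ref{thm:wall} gives $\inf_w\Phi_w>\Phi$.

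Both pressures are $1$-Lipschitz in $g$ for the uniform norm. They are also Lipschitz in $\beta$ with constant $\sqrt{2\xi_0(1)\ln2}$, by the standard bound on a Gaussian maximum. So we may replace $g$ by a Bernstein polynomial of high degree, which is convex, and vary $\beta$ slightly. \qed

\section{Proof of theorem \ref{thm:thr}}\label{sec:thr}

\subsection{The upper bound}

A single window is an individual instance with $wN$ variables and density $\alpha/w$. Minimizing each $\Ham_z$ separately gives $e_{N,L,w}(\alpha)\geq w\,e_{wN,1,1}(\alpha/w)$. This proves (i).

\subsection{Two observations}

In the examples a constraint has a few {\it check slots} and a large number $R$ of {\it reading slots}. The letters that it reads decide which parity checks it imposes on its check slots. In the individual model almost all constraints decide alike. In a chain, different windows can decide differently.

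\vskip 0.15cm
\noindent{\it (a) Readings are accurate.} Fix $\alpha,\eta,\delta>0$ and let $R$ be large. In the individual model, w.h.p., for every assignment all but $\delta N$ constraints read an empirical law within $\ell^1$-distance $\eta$ of the true one. Indeed, for a fixed assignment each constraint fails independently, with probability at most some $p_R\to0$. The union bound is $|\mathcal X|^N2^Mp_R^{\delta N}$.

\vskip 0.15cm
\noindent{\it (b) Dependent checks cost energy.} Consider $O(N)$ parity checks with independent uniform right hand sides, whose number exceeds their rank by at least $cN$. W.h.p.\ every assignment violates at least $c'N$ of them, for some $c'>0$. Indeed, a given set of checks is the violated set of some assignment with probability at most $2^{-cN}$, and there are fewer than $2^{cN/2}$ sets of size at most $c'N$ when $c'$ is small.

The hypothesis of (b) holds for any system with a fixed density above $1$. It also holds w.h.p.\ for random checks on two variables with a fixed density above $\frac12$, since a supercritical random graph has linearly many independent cycles.

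\subsection{The factor $w$ is sharp}

A letter consists of a label in $\mathbb Z/(w+1)\mathbb Z$ and of one bit $x^{(j)}$ for each label $j$. A constraint has two check slots and a uniform bit $b$. It requires
\[
x_1^{(j)}\oplus x_2^{(j)}=b
\]
for every label $j$ whose frequency in the reading slots is below $\frac12(\frac1w+\frac1{w+1})$.

\vskip 0.15cm
\noindent{\it Individual model.} For $\alpha<\frac12$ the graph of check slots is a forest up to $o(N)$ edges, so $\alpha_s\geq\frac12$. Let $\alpha=\frac12+\varepsilon$. In any assignment some label $j$ has frequency at most $\frac1{w+1}$. By (a), all but $\delta N$ constraints impose their check on the bits $x^{(j)}$. By (b), at least $(c'-\delta)N$ constraints are violated. Since $c'$ does not depend on $R$, we get $\alpha_s\leq\frac12+\varepsilon$ for large $R$.

\vskip 0.15cm
\noindent{\it Chain.} Let $\alpha=\frac w2-\varepsilon$. Give all variables at position $u$ the label $u\bmod(w+1)$. In each window one label is absent, and the others have frequency $\frac1w$. The windows from which $j$ is absent are disjoint. A constraint of any other window acts on the bits $x^{(j)}$ with probability at most $\delta$, independently of its check slots, where $\delta\to0$ as $R\to+\infty$.

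The checks on the bits $x^{(j)}$ thus form a graph in which every variable has mean degree at most $2\alpha/w+2\alpha\delta$. This is less than $1$ for large $R$. By counting paths, the expected number of cycles then stays bounded as $N\to+\infty$. For each $j$ we satisfy the checks of a spanning forest, which takes linear time. This proves (ii).

\subsection{Boolean variables}

Set $\eta=e^{-7}/(6w)$. A constraint has six check slots and two checks with independent uniform signs $b,b'$:
\[
A:\ \sigma_1\sigma_2=b,\qquad\qquad B:\ \sigma_3\sigma_4\sigma_5\sigma_6=b'.
\]
With probability $\frac12$, check $A$ is void. Let $f$ be the mean spin in the reading slots. The constraint imposes $A$ if $|f|\leq4\eta$, and imposes $B$ if $|f|\geq2\eta$.

\vskip 0.15cm
\noindent{\it Individual model.} Let $\alpha=1.01$. By (a), almost all constraints impose $A$ when $|m|\leq3\eta$, and almost all impose $B$ otherwise. Observation (b) applies to both systems. Hence $\alpha_s\leq1.01$ for large $R$.

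\vskip 0.15cm
\noindent{\it A schedule for the chain.} Let $\alpha=1.08$. We schedule $B$ in the windows with $z\bmod w<\lfloor w/2\rfloor$, and $A$ in the others. Choose a sequence $t_z$ with $t_{z+w}=-t_z$, equal to $0$ on the $A$ windows and to $\pm6\eta$ on the $B$ windows. Then $a_u=\frac w2(t_u-t_{u+1})$ satisfies $\bar a_z=t_z$ and $|a_u|\leq e^{-7}$.

Call a variable {\it live} if it occurs in a check slot, and {\it idle} otherwise. W.h.p.\ each position has at least $(e^{-6\alpha}-o(1))N>e^{-7}N$ idle variables, and a positive fraction of live ones. Fix the idle spins so that they sum to $a_uN+O(1)$ at position $u$.

Next reveal which reading slots hold idle variables, and which variables these are. Fix a small $\delta>0$. For large $R$, the contribution of these slots to $f$ differs from $t_z$ by $\eta$ or more with probability at most $\delta$, independently for each constraint. Using extra coins, enlarge this set of exceptional constraints so that each constraint belongs to it with probability exactly $\delta$. The enlarged set is independent of the check slots.

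Consider the linear system made of the scheduled checks and of both checks of each exceptional constraint. Say that a constraint is {\it quiet} if the live spins in its reading slots sum to at most $\eta R$ in absolute value. A quiet constraint that is not exceptional has $|f-t_z|<2\eta$, so it imposes only its scheduled check. It is therefore enough to satisfy all but $o(N)$ checks of the system while keeping all non-exceptional constraints quiet.

\vskip 0.15cm
\noindent{\it The kernel.} Let the system have $k$ checks on $n=N(L+w-1)$ variables, and let $\mathcal K$ be the set of solutions when all right hand sides are $+1$. A spin vector with means $\rho_u$ satisfies such a check of length $j$ in window $z$ with probability $\frac12(1+\bar\rho_z^{\,j})$.

Let $x=\lfloor w/2\rfloor/w\in[\frac13,\frac12]$. We claim that for $|\rho|\leq1$,
\begin{equation}\label{xor}
\alpha\Bigl\{\frac{1-x}2\ln(1+\rho^2)+x\ln(1+\rho^4)\Bigr\}\leq\ln2-s(\rho)-0.009\rho^2 .
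\end{equation}
By linearity it suffices to take $x=\frac12$ and $x=\frac13$. Put $t=\rho^2$. Use $\ln(1+t)\leq t-0.3t^2$ on $[0,1]$ and the first two terms of \eqref{series}. The claim then follows from
\[
0.27+0.376t-0.162t^3\leq0.491,\qquad0.36+0.169t-0.108t^3\leq0.491,
\]
both of which hold on $[0,1]$.

The two logarithms in \eqref{xor} are convex and non-negative on $[-1,1]$, and each position lies in at most $xw$ windows of type $B$ and $(1-x)w$ of type $A$. The unscheduled checks add at most $2\alpha\delta\rho_u^2$ per position to the exponent. So for small $\delta$, given typical numbers of checks, Jensen's inequality and \eqref{xor} yield
\[
\E\sum_{v\in\mathcal K}\exp\Bigl\{0.005N\sum_u\rho_u(v)^2\Bigr\}\leq2^{n-k}e^{o(N)}.
\]
Since $|\mathcal K|\geq2^{n-k}$, Markov's inequality shows that w.h.p.\ the rank is $k-o(N)$ and
\begin{equation}\label{kernel}
\frac1{|\mathcal K|}\sum_{v\in\mathcal K}\exp\Bigl\{0.005N\sum_u\rho_u(v)^2\Bigr\}\leq e^{o(N)}.
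\end{equation}
The idle coordinates of a uniform $v\in\mathcal K$ are independent signs. By Jensen's inequality, \eqref{kernel} remains true when $\rho_u(v)$ is replaced by the contribution of the live coordinates.

Drop $o(N)$ dependent checks, leaving the kernel unchanged. Averaged over the right hand sides, a uniform solution is a uniform spin vector. So w.h.p.\ at least half of the solutions have live spins summing to $o(N)$ at every position. Let $\mathcal S$ be the set of their live parts.

\vskip 0.15cm
\noindent{\it The live reading slots.} These have not been revealed, and are uniform among the live variables of their window. Consider a non-exceptional constraint. For $\sigma\in\mathcal S$ it is quiet with probability $\pi+o(1)$, where $\pi$ does not depend on $\sigma$, and $\pi\geq1-\delta$ for large $R$.

The indicator of being quiet is an even function of the spins read, with variance at most $\delta$ under uniform spins. Its Fourier expansion has no term of degree one. So if $\sigma,\sigma'\in\mathcal S$ have overlap $\rho$ on the live variables of the window, the constraint is quiet for both with probability at most $\pi^2+\delta\rho^2+o(1)$.

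Count the $\sigma\in\mathcal S$ for which all non-exceptional constraints are quiet. The product of two independent uniform solutions is uniform in $\mathcal K$. Hence the ratio of the second moment to the squared first moment is at most
\[
\frac4{|\mathcal K|}\sum_{v\in\mathcal K}\exp\Bigl\{C_w\delta N\sum_u\rho_u(v)^2+o(N)\Bigr\},
\]
with $\rho_u$ restricted to live coordinates and $C_w$ depending only on $w$. For small $\delta$ this is $e^{o(N)}$ by \eqref{kernel}.

So the ground state energy is $o(N)$ with probability at least $e^{-o(N)}$. By the bounded differences inequality its mean is $o(N)$. This holds for every $L$, and proves (iii). \qed

\section{Conclusion}

The equality of static quantities for coupled and individual ensembles is not a consequence of the geometry of the chain. It can be destroyed by an arbitrarily weak correlation between the signs of $K$-SAT at high enough density, or by a ferromagnetic term in a $p$-spin glass. When coupling is used as a proof technique, the equality has to be established for the model at hand. Without it, a lower bound on the threshold of the chain transfers in general only with the loss of a factor $w$.

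Some questions are left open. We have shown that a periodic profile beats the individual model and that all ground states oscillate, but not that the optimal profile is exactly periodic. Theorem \ref{thm:sat} concerns the UNSAT phase, and we do not know whether correlated signs alone can move the threshold of $K$-SAT. Theorem \ref{thm:pspin} would extend to any lower temperature at which $\zeta(h)$ is not constant near $h=0$. Finally, we do not know whether the ratio $\alp{}ha_{s,w}/\alpha_s$ stays bounded for Boolean problems as $w\to+\infty$.

\appendix

\section{Review of the Parisi formula}\label{app}

We state the results used in section \ref{sec:glass}, in the variable $t=\xi'(q)\in[0,T]$. Let $\Theta(t)=\int_0^tq(t')\,dt'$, so that $\Theta(\xi'(q))=q\xi'(q)-\xi(q)$. For a probability measure $\mu$ on $[0,T]$, let $\Psi$ solve
\[
\Psi_t+\tfrac12\bigl(\Psi_{xx}+\mu([0,t])\,\Psi_x^2\bigr)=0,\qquad\Psi(T,x)=\ln(2\cosh x).
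\]
The Parisi functional is
\[
\mathcal P_h(\mu)=\Psi(0,h)-\frac12\int\bigl(\Theta(T)-\Theta(t)\bigr)\mu(dt).
\]
It is weakly continuous \cite{Guerra} and strictly convex \cite{AC}, and its minimum is $F(h)$ \cite{Talagrand}, \cite{PanMixed}.

\vskip 0.25cm
\noindent{\bf Optimality conditions.} Let $B$ be a Brownian motion, and let $X$ solve $dX_t=\mu([0,t])\Psi_x(t,X_t)\,dt+dB_t$ with $X_0=h$. Define
\[
\Gamma(t)=\E\,\Psi_x(t,X_t)^2,\qquad G(t)=\frac12\int_0^t\bigl(q(t')-\Gamma(t')\bigr)dt'.
\]
The following facts can be found in \cite{AC}, \cite{JT}. The function $\Psi_x$ is odd in $x$, with $0<\Psi_{xx}\leq1$, and $\Gamma'(t)=\E\,\Psi_{xx}(t,X_t)^2$. In particular
\begin{equation}\label{gammabound}
\Gamma(0)\leq h^2,\qquad0\leq\Gamma'\leq1 .
\end{equation}
The derivative of $\mathcal P_h$ at $\mu$ in the direction $\nu-\mu$ is $\int G\,d(\nu-\mu)$. By convexity, $\mu=\mu_h$ if and only if $\mu$ is carried by the minimizers of its own function $G$. In that case
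\begin{equation}\label{subgradient}
\mathcal P_h(\nu)\geq F(h)+\int(G-\min G)\,d\nu\qquad\text{for all }\nu .
\end{equation}

\vskip 0.25cm
\noindent{\bf The chain.} The periodic chain is a multi-species model with one species per position. Its covariance function $(q_u)\mapsto\sum_z\xi(\bar q_z)$ is convex on the positive orthant. The Parisi formula for such models is due to Panchenko \cite{PanMulti} in the quadratic case. In general it is contained in the formula of Chen and Mourrat \cite{CM} for vector spins whose covariance function is convex on positive semidefinite matrices. To apply it, take spins in $\{-1,1\}^L$ and put the fields into the reference measure. The covariance depends only on the diagonal of the overlap matrix, so the self-overlap term is constant and the single-spin term splits over positions.

For non-decreasing $q_u:[0,1]\to[0,1]$, put $\rho_z=\xi'(\bar q_z)$ and $r_u=\frac1w\sum_{k=0}^{w-1}\rho_{u-k}$. Let $\nu_u$ be the image of Lebesgue measure under $r_u$. The formula states that
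\begin{multline}\label{multi}
\lim_{N\to+\infty}\frac1N\,\E\ln\sum_\sigma\exp\Bigl\{H(\sigma)+N\sum_uh_um_u\Bigr\}\\
=\inf_{(q_u)}\Bigl\{\sum_u\mathcal P_{h_u}(\nu_u)+\frac12\int_0^1\Bigl(\sum_z\Theta(\rho_z(v))-\sum_u\Theta(r_u(v))\Bigr)dv\Bigr\}.
\end{multline}
Here we have added and subtracted the terms $\Theta(r_u)$ in order to display the individual functionals. Only the inequality ``$\geq$'' is used.

\begin{thebibliography}{99}

\bibitem{AHMU} D. Achlioptas, S. H. Hassani, N. Macris, R. Urbanke, Bounds for random constraint satisfaction problems via spatial coupling, Proc. ACM-SIAM Symposium on Discrete Algorithms (2016).

\bibitem{AC} A. Auffinger, W.-K. Chen, The Parisi formula has a unique minimizer, Commun. Math. Phys. 335 (2015).

\bibitem{BGT} M. Bayati, D. Gamarnik, P. Tetali, Combinatorial approach to the interpolation method and scaling limits in sparse random graphs, Ann. Probab. 41 (2013).

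\bibitem{BK} E. Bolthausen, N. Kistler, On a nonhierarchical version of the generalized random energy model, Ann. Appl. Probab. 16 (2006).

\bibitem{CM} H.-B. Chen, J.-C. Mourrat, On the free energy of vector spin glasses with nonconvex interactions, Probab. Math. Phys. 6 (2025).

\bibitem{ChenCW} W.-K. Chen, On the mixed even-spin Sherrington-Kirkpatrick model with ferromagnetic interaction, Ann. Inst. H. Poincar\'e Probab. Statist. 50 (2014).

\bibitem{Derrida} B. Derrida, Random-energy model: an exactly solvable model of disordered systems, Phys. Rev. B 24 (1981).

\bibitem{FM} S. Franz, A. Montanari, Analytic determination of dynamical and mosaic length scales in a Kac glass model, J. Phys. A 40 (2007); arXiv:cond-mat/0606113.

\bibitem{FPR} S. Franz, G. Parisi, F. Ricci-Tersenghi, Mosaic length and finite interaction-range effects in a one-dimensional random energy model, J. Phys. A 41 (2008).

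\bibitem{FT} S. Franz, F. L. Toninelli, Finite-range spin glasses in the Kac limit: free energy and local observables, J. Phys. A 37 (2004).

\bibitem{Frieze} A. M. Frieze, On the independence number of random graphs, Discrete Math. 81 (1990).

\bibitem{GP} D. J. Gates, O. Penrose, The van der Waals limit for classical systems III, Commun. Math. Phys. 17 (1970).

\bibitem{GMU} A. Giurgiu, N. Macris, R. Urbanke, Spatial coupling as a proof technique, arXiv:1301.5676.

\bibitem{Guerra} F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, Commun. Math. Phys. 233 (2003).

\bibitem{HMU} S. H. Hassani, N. Macris, R. Urbanke, Threshold saturation in spatially coupled constraint satisfaction problems, J. Stat. Phys. 150 (2013); arXiv:1112.6320.

\bibitem{JT} A. Jagannath, I. Tobasco, Some properties of the phase diagram for mixed $p$-spin glasses, Probab. Theory Relat. Fields 167 (2017).

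\bibitem{KR} T. Klein, E. Rio, Concentration around the mean for maxima of empirical processes, Ann. Probab. 33 (2005).

\bibitem{KRU} S. Kudekar, T. Richardson, R. Urbanke, Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC, IEEE Trans. Inform. Theory 57 (2011); arXiv:1001.1826.

\bibitem{LP} J. L. Lebowitz, O. Penrose, Rigorous treatment of the van der Waals-Maxwell theory of the liquid-vapor transition, J. Math. Phys. 7 (1966).

\bibitem{Modica} L. Modica, The gradient theory of phase transitions and the minimal interface criterion, Arch. Rational Mech. Anal. 98 (1987).

\bibitem{PanMixed} D. Panchenko, The Parisi formula for mixed $p$-spin models, Ann. Probab. 42 (2014).

\bibitem{PanMulti} D. Panchenko, The free energy in a multi-species Sherrington-Kirkpatrick model, Ann. Probab. 43 (2015).

\bibitem{Talagrand} M. Talagrand, The Parisi formula, Ann. of Math. 163 (2006).

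\end{thebibliography}

\end{document}
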